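# Oracle-Efficient Online Learning for Multi-Turn Agents with Outcome Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A language-model agent makes many decisions during a task, each of which changes what it sees next, and it is graded only at the end. We study how to compete online with the best of $N$ history-dependent decision rules when the class is accessible only through an offline optimization oracle. Both the rewards and the dynamics of the tasks may be adversarial. We assume no Markov structure, additivity, realizability, or simulator. We give an algorithm that makes $\mathrm{poly}(B,\log N)$ oracle calls over $B$ tasks and has regret $\sqrt{CB}\cdot\mathrm{polylog}(N,B)$. Here $C$ is a trajectory-level coverability coefficient, which the algorithm need not know. Task length and the numbers of actions and observations enter the bound only through $C$. Two lower bounds show that the factor $\sqrt{CB}$ is necessary. In particular, for every class of deterministic rules, the algorithm attains the minimax regret under unknown fixed dynamics and adversarial rewards, up to factors polylogarithmic in $N$ and $B$.

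## 1 Introduction

A coding agent may read files, edit code, and call tools for hundreds of turns before a test suite reports whether it succeeded. Its behavior can be adjusted along the way, for instance by steering the model's activations. One would like to learn from task outcomes alone which adjustment to make in which situation.

Luan et al. (2026) model this as a $K$-armed bandit with turn-level hints and task-level aggregate feedback. They obtain regret with leading term $\sqrt{KV}$, where $V$ measures hint error. Their model makes three simplifications:

- The comparator uses one steering policy at every turn of every task, although their case study suggests that no single policy suits all tasks.
- Hints and rewards are fixed in advance, although activations depend on earlier steering decisions.
- The outcome is a sum of turn-level rewards, although their benchmarks report pass or fail.

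Removing these simplifications leads to agnostic reinforcement learning with outcome feedback. The comparator becomes a *router*, a rule that maps the history of a task to the next action. Router classes are usually too large to enumerate, so we access them through an oracle that fits a router to weighted past transcripts.

For tasks with one turn, this is the oracle-efficient contextual bandit problem. Algorithms for that problem rely on seeing the context, which tells them what every policy would have done and lets them explore or perturb actions that were not played. In a multi-turn task, the corresponding context is the tree of responses to all possible action sequences. The learner sees only one path through this tree. This raises the following question:

*Is offline optimization enough to obtain square-root regret when the environment reacts to the agent, changes between tasks, and reports only a final outcome?*

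**Contributions.**

(i) We answer this question affirmatively. Our algorithm, *Reconciled Perturbed Leaders*, has regret
$$
\mathcal O\big(\sqrt{CB\log N}\,\log(NB)\log^{3/2}B\big)
$$
against an adaptive adversary (Theorem 4.1). To our knowledge, no oracle-efficient bound of this form was known for multi-turn tasks, even with i.i.d. tasks and rewards.

(ii) We bound $C$ for deterministic routers, for randomized policies covered by a reference model, and for drifting task distributions (Proposition 2).

(iii) We prove two lower bounds of order $\sqrt{CB}$ (Theorem 4.2). The first applies to every deterministic class and every learner. The second applies to oracle-based learners on problems where enumerating the class would avoid any dependence on $C$.

## 2 Related Work

**Multi-Turn Learning with Outcome Feedback.** Efficient square-root regret under adversarial aggregate feedback is known for tabular MDPs (Lancewicki and Mansour, 2025) and linear MDPs (Liu et al., 2026). These results use fixed Markov dynamics and additive rewards. For general policy classes, sharing a trajectory among the policies consistent with it goes back to Kearns et al. (1999). It is also central to learning with mediator feedback (Papini et al., 2019; Eldowa et al., 2024). Jia et al. (2023) study the sample complexity of agnostic reinforcement learning through the spanning capacity, of which our branching number is a trajectory-level analogue. Our concern is to obtain such statistical guarantees without enumerating the class.

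**Oracle-Efficient Online Learning.** An optimization oracle does not suffice against an unrestricted adversary (Hazan and Koren, 2016). It does suffice for i.i.d. contextual bandits (Agarwal et al., 2014). For i.i.d. contexts and adversarial losses, work beginning with Rakhlin and Sridharan (2016) and Syrgkanis et al. (2016) recently reached near-optimal regret (Banihashem and Hajiaghayi, 2026). That result assumes a context sampler and losses fixed before play.

Wu et al. (2024) and Buzaglo and Hazan (2026) dispense with the sampler. The former obtain bandit regret of order $B^{4/5}$, and the latter handle bandit feedback by uniform exploration. Voitovych et al. (2026) analyze Gaussian perturbed leaders for full-information classification with smoothed contexts and an unknown base measure. All of these works concern one-turn problems.

**Techniques Used Here.** We build on the following ideas:

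- Gaussian perturbation of the leader (Abernethy et al., 2014; Buzaglo and Hazan, 2026; Voitovych et al., 2026).
- Entropy bounds on selection bias (Russo and Zou, 2016).
- Implicit exploration (Kocák et al., 2014; Neu, 2015).
- Sparsification of mixtures, as in margin bounds (Schapire et al., 1998).
- The coverability potential argument (Xie et al., 2023).

Our correction step resembles the approximate projections of Kakade et al. (2009) and Garber (2017).

## 3 Problem Formulation

We describe the interaction, then define the feedback sets, the oracle, and the complexity measure.

### 3.1 Online Router Selection

**Tasks.** A task lasts between $1$ and $L$ turns. At each turn it emits an observation from a countable alphabet, and the agent chooses one of $K$ actions. Observations may contain tool output, activations, or hints. Observations and termination may depend randomly on the entire history. A completed task yields a transcript $z$ and a reward $R\in[0,1]$, whose law given $z$ is arbitrary.

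**Routers.** A router $\pi$ maps histories to distributions over actions. Let $\pi(z)$ be the product of its probabilities for the actions in $z$. For a task $e$, let $e(z)$ be the product of the conditional probabilities of the observations and termination decisions in $z$. Running $\pi$ on $e$ produces $z$ with probability $\pi(z)e(z)$. The learner competes with a class $\Pi$ and knows a bound $N\ge\max\{2,|\Pi|\}$.

**Protocol.** The number of tasks $B\ge2$ is known. Before task $b$, the learner chooses a distribution $p_b$ over $\Pi$. An adversary, who sees $p_b$ and the past, chooses $e_b$ from a fixed family $\mathcal E$ unknown to the learner. The learner draws $\pi_b\sim p_b$, runs it, and observes $(z_b,R_b)$.

Let $J_b(\pi)$ be the expected reward from running $\pi$ on $e_b$ from its first turn. The regret is
$$
\operatorname{Reg}_B\triangleq\mathbb E\Big[\max_{\pi\in\Pi}\sum_{b=1}^B\big(J_b(\pi)-R_b\big)\Big].
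$$
Within each task, the comparator is therefore evaluated on the observations that its own actions would have caused.

### 3.2 Consistency Sets and Coverability

For $u\in(0,1]$, put $S(z,u)\triangleq\{\pi\in\Pi:\pi(z)\ge u\}$. After task $b$, the learner draws $U_b$ uniformly from $(0,\pi_b(z_b)]$ and defines the *consistency set* $S_b\triangleq S(z_b,U_b)$. It stores this set as the pair $(z_b,U_b)$. For deterministic routers, $S_b$ consists of those that would have taken exactly the actions in $z_b$.

Under router $\pi$ and task $e$, the pair $(z,U)$ has density $e(z)\,\mathbb I\{\pi\in S(z,u)\}$. For nonempty $S\subseteq\Pi$, define
$$
e(S)\triangleq\sum_z e(z)\int_0^1\mathbb I\{S(z,u)=S\}\,du .
$$
Then $\pi$ produces $S$ with probability $e(S)\,\mathbb I\{\pi\in S\}$. Moreover, the mean reward given $S$, written $\bar R_b(S)$ for task $b$, is the same for all $\pi\in S$. Hence
$$
\mathbb P_b(S_b=S)=e_b(S)\,p_b(S),\qquad \sum_{S\ni\pi}e_b(S)=1,\qquad J_b(\pi)=\sum_{S\ni\pi}e_b(S)\bar R_b(S).\tag{1}
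$$

**Oracle.** Given stored sets $S_i$ and real weights $y_i$, the oracle returns a maximizer over $\Pi$ of $\sum_i y_i\,\mathbb I\{\pi\in S_i\}$. Returned routers can be executed and evaluated on transcripts. For deterministic routers, the oracle maximizes the total weight of the transcripts that the router reproduces. If also $L=1$, this is cost-sensitive classification.

**Coverability.** Define
$$
C\triangleq\sum_{S\ne\emptyset}\ \sup_{e\in\mathcal E}e(S)\ \le\ \sum_z\ \sup_{e\in\mathcal E}\,\max_{\pi\in\Pi}\ \pi(z)e(z).\tag{2}
$$
The inequality holds because $S(z,u)$ is nonempty only for $u\le\max_\pi\pi(z)$. The right side is the coverability coefficient of Xie et al. (2023), applied to whole transcripts. Note that $C\ge1$ and that $C$ places no restriction on rewards.

**Notations.** The symbols $\mathbb E_b$ and $\mathbb P_b$ condition on everything preceding the draw of $\pi_b$, including $p_b$ and $e_b$. We write $x_+=\max\{x,0\}$, $d\triangleq1+\ln N$, and $\iota\triangleq1+\ln B$. All constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are universal.

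## 4 Method

We begin with a baseline that enumerates the class. We then give the oracle-efficient algorithm, evaluate $C$ in several settings, and state the lower bounds.

### 4.1 Task-Level EXP4 Baseline

Run exponential weights on $\Pi$ with the loss estimates $(1-R_b)\,\mathbb I\{\pi\in S_b\}/p_b(S_b)$. Let $C_0\triangleq\sup_{e\in\mathcal E}\sum_Se(S)$, so that $C_0\le C$.

**Proposition 1.** *With learning rate $\sqrt{2\ln N/(C_0B)}$, the expected regret against each fixed router is at most $\sqrt{2C_0B\ln N}$.*

This is the standard EXP4 argument (Auer et al., 2002). By (1), the estimates are unbiased and their $p_b$-weighted second moment is at most $\mathbb E_b[1/p_b(S_b)]\le C_0$. The baseline stores one weight per router, which is what we need to avoid.

### 4.2 Reconciled Perturbed Leaders

The design rests on two facts. First, an exponential-weights (Gibbs) distribution is stable under a new observation if its temperature is at least of the order of that observation's importance weight. Second, a Gaussian-perturbed oracle call approximates a Gibbs distribution on the stored sets if the noise on each set is comparable to the temperature.

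Importance weights vary widely, so one temperature cannot serve both purposes. We therefore group observations by the size of their weights and keep one perturbed leader per group.

The groups may disagree, while the learner must execute a single mixture of routers. The algorithm searches for a mixture that matches each group on that group's own sets. If none exists, the search yields a change of weights that lowers the potential used in the analysis. We call this change a *correction*.

Agreement is measured by the following metric on $[0,1]^{b-1}$:
$$
H(x,x')^2\triangleq\sum_{i<b}\Big(\sqrt{x_i+1/B}-\sqrt{x'_i+1/B}\Big)^2 .
$$
Inside $H$ and in inner products, a distribution $p$ over $\Pi$ stands for the vector $(p(S_i))_{i<b}$. For a vector $c$, write $c(\pi)\triangleq\sum_ic_i\,\mathbb I\{\pi\in S_i\}$.

---

**Algorithm 1: Reconciled Perturbed Leaders**

**Require:** $B$, $N$, and the oracle.

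Set $D=600\,\iota d(d+\iota)^2$, $M=\lceil4B^2(d+\iota)\rceil$, $\kappa=B^{-3}$, and $W_1=d$. All groups $I_j$ start empty.

For each task $b=1,\dots,B$:

1. For each nonempty group $I_j$, call the oracle $M$ times on the sets $(S_i)_{i\in I_j}$ with weights $y_i+w_ig_i$. Use fresh independent $g_i\sim\mathcal N(0,1)$ in every call. For $i\in I_j$, let $\hat q_i$ be the fraction of the answers that lie in $S_i$.

2. Apply Frank–Wolfe to $p\mapsto H(p,\hat q)^2$ over mixtures of routers. Stop at a mixture $p$ whose gradient
$$c_i=1-\sqrt{\frac{\hat q_i+1/B}{p(S_i)+1/B}}$$
satisfies $\min_\pi c(\pi)\ge\langle c,p\rangle-1$.

3. If $H(p,\hat q)^2>2D$ and fewer than $35dB^5$ corrections have been made in total, make the correction $y\leftarrow y+\kappa c$ and return to Step 1.

4. Set $p_b=p$. Run $\pi_b\sim p_b$ and obtain $(S_b,R_b)$.

5. Set
$$\gamma_b=\sqrt{d/W_b},\qquad w_b=\frac1{p_b(S_b)+\gamma_b},\qquad y_b=(R_b-2)\,w_b,\qquad W_{b+1}=W_b+w_b.$$
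Add $b$ to the group with index $j_b=\lceil\log_2w_b\rceil$.

---

For $b=1$ there are no stored sets, and any router returned by the oracle can serve as $p_1$. Step 5 uses the shifted loss $2-R_b\in[1,2]$. The shift leaves regret unchanged and ensures that each new weight is negative enough to pay for the noise attached to it.

The next theorem is our main result. Its proof uses the lemmas in Appendix A.

**Theorem 4.1.** *For every router class, every task family $\mathcal E$, and every adaptive adversary, Algorithm 1 satisfies*
$$
\operatorname{Reg}_B=\mathcal O\Big(\sqrt{CB\log N}\;\log(NB)\,\log^{3/2}B\Big).
$$
*It uses $\mathrm{poly}(B,\log N)$ oracle calls, router evaluations, random draws, and arithmetic operations.*

*Proof.* Write $\ell_b=2-R_b$ and $\hat\ell_b(\pi)=\ell_bw_b\,\mathbb I\{\pi\in S_b\}$. Lemma A.1 gives $1/2\le w_b\le1/\gamma_b\le B$. Group indices therefore lie in $\mathcal G=\{-1,\dots,\lceil\log_2B\rceil\}$, and $|\mathcal G|\le3\iota$.

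*Gibbs distributions.* For the analysis only, give group $j$ the temperature $\tau_j=2^{j+3}$. At any point in the run, define
$$
F_j(\pi)=\sum_{i\in I_j}(y_i+w_ig_i)\,\mathbb I\{\pi\in S_i\},\qquad Q_j(\pi)\propto e^{F_j(\pi)/\tau_j},
$$
$$
\Phi_j=\tau_j\,\mathbb E_g\ln\Big(\frac1{|\Pi|}\sum_\pi e^{F_j(\pi)/\tau_j}\Big).
$$
For $i\in I_j$, put
$$
q_i=\mathbb P_g(\arg\max F_j\in S_i),\qquad \tilde q_i=\mathbb E_g[Q_j(S_i)],\qquad r_i=\mathbb E_g[Q_j(S_i)^2].
$$
Almost surely, all maximizers of $F_j$ belong to the same sets of group $j$. Thus $q_i$ does not depend on tie-breaking.

We first analyze an idealized run in which each $\hat q_i$ is projected onto $[q_i-1/B,\,q_i+1/B]$. In this run $H(\hat q,q)\le1/2$, so Lemma A.2 gives
$$
H(\hat q,\tilde q)^2\le D,\qquad H(\tilde q,r)^2\le D.\tag{3}
$$

*The potential.* Let $A$ be the sum of $\kappa\min_\pi c(\pi)$ over all corrections so far, and define $\Psi=\sum_j\Phi_j-A$. Initially $\Psi=0$.

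An empty group has $\Phi_j=0$. A nonempty group has $\Phi_j\ge\mathbb E_gF_j(\pi)-\tau_j\ln N$ for every $\pi$. The temperatures of the nonempty groups sum to at most $32\max_iw_i$, and the corrections have added at least $A$ to $\sum_jF_j(\pi)$. Hence, at all times and for every $\pi$,
$$
\Psi\ge-\sum_i\hat\ell_i(\pi)-32d\max_iw_i,\tag{4}
$$
where $i$ ranges over completed tasks.

Consider a correction. The function $x\mapsto H(x,\hat q)^2$ is convex and has gradient $c$ at $p$. By (3),
$$
\langle c,p-\tilde q\rangle\ge H(p,\hat q)^2-H(\tilde q,\hat q)^2\ge D.
$$
Step 2 then gives $\min_\pi c(\pi)\ge\langle c,\tilde q\rangle+D-1$.

Also, $|c_i|\le\sqrt B$, so $\|c\|_1^2\le B^3$. Apply Hoeffding's lemma under each $Q_j$. Since $\tau_j\ge4$, the sum $\sum_j\Phi_j$ increases by at most
$$
\kappa\langle c,\tilde q\rangle+\kappa^2\|c\|_1^2\le\kappa\big(\langle c,\tilde q\rangle+1\big).
$$
Each correction therefore lowers $\Psi$ by at least $\kappa(D-2)\ge\kappa$.

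Now consider Step 5. Let $r_{b,j}(S)=\mathbb E_g[Q_j(S)^2]$, evaluated just before task $b$ is played. Inserting $S_b$ into group $j=j_b$ changes $\Phi_j$ by
$$
\tau_j\,\mathbb E_g\ln\big(1-Q_j(S_b)+Q_j(S_b)e^X\big),\qquad X=\frac{w_b}{\tau_j}(g_b-\ell_b).
$$
Here $X$ is independent of $Q_j$, $w_b/\tau_j\le1/8$, and $\ell_b\in[1,2]$. By Lemma A.3, this lowers $\Psi$ by at least $\ell_bw_b\,r_{b,j_b}(S_b)\ge0$.

*Running time.* By (4), $\Psi\ge-34dB^2$. The idealized run thus makes at most $34dB^5$ corrections and never reaches the cap in Step 3. It computes at most $35dB^6$ estimates $\hat q_i$.

By Hoeffding's inequality, the probability that the projection changes any of them is at most $70dB^6e^{-2M/B^2}\le1/B$. The actual and idealized runs can therefore be coupled to agree with probability at least $1-1/B$. Their regrets differ by at most $2$.

The objective in Step 2 has a diagonal Hessian with entries at most $B^{3/2}$, on a domain of squared diameter at most $B$. Its curvature constant $C_f$ is thus at most $B^{5/2}$. Within $k\ge2$ iterations, Frank–Wolfe finds a point with duality gap at most $7C_f/(k+2)$ (Jaggi, 2013, Theorem 2). Step 2 therefore needs $\mathcal O(B^{5/2})$ oracle calls and returns a mixture of that many routers. Together with the cap, this proves the computational claim for every run.

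*Regret.* In the idealized run, each task starts with $H(p_b,\hat q)^2\le2D$. By (3) and the triangle inequality,
$$
H(p_b,r)^2\le12D.\tag{5}
$$
Summing the decreases of $\Psi$ and using (4) gives, for every $\pi$,
$$
\sum_b\ell_bw_b\,r_{b,j_b}(S_b)\le\sum_b\hat\ell_b(\pi)+\frac{32d}{\gamma_B}.
$$
Since $w_b(p_b(S_b)+\gamma_b)=1$ and $\ell_b\le2$, it follows that
$$
\sum_b\big(\ell_b-\hat\ell_b(\pi)\big)\le\frac{32d}{\gamma_B}+2\sum_b\gamma_bw_b+2Z,
$$
where
$$
Z\triangleq\sum_bw_b\big(p_b(S_b)-r_{b,j_b}(S_b)\big)_+ .
$$
Now write $J_b(\pi)-R_b=(\ell_b-\hat\ell_b(\pi))+(\hat\ell_b(\pi)-2+J_b(\pi))$. By Lemma A.1, with probability at least $1-1/B$,
$$
\max_\pi\sum_b\big(J_b(\pi)-R_b\big)\le46(d+\iota)\sqrt{W_{B+1}/d}+2Z.
$$
The left side is always at most $B$. Lemma A.1 gives $\mathbb EW_{B+1}\le d+CB$, and Lemma A.5 applied to (5) gives $\mathbb EZ=\mathcal O(C+\iota\sqrt{CBD})$. Therefore
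$$
\operatorname{Reg}_B=\mathcal O\big(C+\iota^{3/2}(d+\iota)\sqrt{CBd}\big).
$$
If $C\le B$, the first term is absorbed by the second. Otherwise the theorem follows from $\operatorname{Reg}_B\le B$. ∎

**Remark 1.** Allowing adversarial dynamics also covers interacting agents. Suppose that several agents repeatedly play a sequential game, each running Algorithm 1. The routers drawn by the others determine each agent's task. By (2), every agent has $C\le\sum_z\max_{\boldsymbol\pi}\mathbb P^{\boldsymbol\pi}(z)$, where $z$ ranges over joint transcripts and $\boldsymbol\pi$ over router profiles. The empirical distribution of profiles is then an approximate coarse correlated equilibrium. Each agent's expected gain from its best deviation within its class is $\operatorname{Reg}_B/B$.

### 4.3 Coverability of Router Classes

Call a task *deterministic* if its observations and termination are functions of the preceding actions. For a class of deterministic routers, define the *branching number* $\beta(\Pi)$ as the largest number of distinct transcripts that $\Pi$ produces on one deterministic task.

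We say that the dynamics are *fixed* if all tasks in $\mathcal E$ share the function $e(z)$. This includes problems drawn i.i.d. from any unknown distribution, with rewards still chosen adversarially.

**Proposition 2.**

*(a) If $\Pi$ consists of the $K$ constant routers, then $C=K$ for every task family.*

*(b) For deterministic routers and fixed dynamics, $C\le\beta(\Pi)$. If every router changes its action at most $s$ times per task, then $\beta(\Pi)\le K(KL)^s$.*

*(c) Suppose that the routers are deterministic and each task is a mixture of deterministic tasks. If all mixing distributions have density at most $1/\sigma$ relative to one unknown distribution, then $C\le\beta(\Pi)/\sigma$.*

*(d) Suppose that the dynamics are fixed and some router $\pi_{\rm ref}$ satisfies $\pi(z)\le\lambda\,\pi_{\rm ref}(z)$ for all $z$ and all $\pi\in\Pi$. Then $C\le\lambda$.*

*Proof.* In (a), every consistency set is a singleton, and (1) gives $e(\{\pi\})=1$.

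For deterministic routers on a deterministic task, $\sum_Se(S)$ is the number of distinct transcripts. Any task is a mixture of deterministic ones, obtained by drawing its response to every history in advance. Since $e(S)$ is linear in the mixing distribution, the bounds on $C$ in (b) and (c) follow. There are at most $K(KL)^s$ action sequences of length $L$ with at most $s$ changes, which completes (b).

Part (d) follows from (2) and $\sum_z\pi_{\rm ref}(z)e(z)=1$. ∎

For example, take any class of deterministic rules that watch the activations and switch steering policy at most once. With fixed dynamics, Algorithm 1 has regret $K\sqrt{LB}\cdot\mathrm{polylog}(N,B)$ against this class, for arbitrary pass/fail outcomes.

Part (d) applies to language-model policies with bounded likelihood ratio to a base model, and involves neither vocabulary size nor response length. Taking $L=1$ in (c) gives regret $\sqrt{KB/\sigma}\cdot\mathrm{polylog}(N,B)$ for smoothed contextual bandits with an unknown base measure.

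### 4.4 Lower Bounds and the Scope of Optimality

The following theorem is proved in Appendix B.

**Theorem 4.2.**

*(a) Let $\Pi$ be any class of deterministic routers with $2\le\beta(\Pi)\le B$. For every learner, including one that acts outside $\Pi$, there is an instance with fixed dynamics, $C=\beta(\Pi)$, and $\operatorname{Reg}_B=\Omega(\sqrt{\beta(\Pi)B})$.*

*(b) Let $2\le\overline C\le B$. Consider a learner that accesses $\Pi$ only by calling the oracle and evaluating returned routers. Suppose that the number of observations it submits has a bound independent of the alphabet size. Then there is an instance, with a valid oracle, such that $L=1$, $K=2$, $N\le2B$, $C_0\le2$, $C\le\overline C$, and $\operatorname{Reg}_B=\Omega(\sqrt{\overline CB})$.*

Part (a) and Proposition 2(b) identify $\sqrt{\beta(\Pi)B}$ as the minimax regret of every such class under fixed unknown dynamics, up to $\mathrm{polylog}(N,B)$ factors. Algorithm 1 attains this rate without knowing $\beta(\Pi)$.

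Part (b) explains why Theorem 4.1 involves $C$ rather than the smaller $C_0$. On those instances the enumerating baseline has regret $\mathcal O(\sqrt{B\log B})$, while oracle-based learners must pay for variation across tasks.

We do not claim that the dependence on $\log N$ is optimal. When $C=C_0$, our bound exceeds the baseline's by a factor $\log(NB)\log^{3/2}B$. Our bound also does not shrink with hint accuracy. Hints enter as inputs to the routers, so the guarantee of Luan et al. (2026) can be smaller in their additive model with constant comparators.

## 5 Conclusion

Offline optimization over past transcripts suffices for square-root regret in multi-turn interaction with outcome feedback. Rewards and dynamics may both be adversarial, and the dependence on coverability and on the number of tasks is optimal up to logarithmic factors. The result is theoretical: it assumes an exact trajectory-level oracle, and the polynomial bound on oracle calls is large. Reducing this cost and removing the extra factor of $\log N$ remain open.

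## Appendix A: Auxiliary Lemmas for Theorem 4.1

We keep the notation of the proof of Theorem 4.1. The first lemma collects the properties of implicit exploration.

**Lemma A.1.** *The sequence $\gamma_b$ is nonincreasing and lies in $[1/B,1]$. Moreover,*
$$
\sum_b\gamma_bw_b\le3\sqrt{dW_{B+1}},\qquad \mathbb EW_{B+1}\le d+CB.
$$
*With probability at least $1-1/B$, every $\pi\in\Pi$ satisfies*
$$
\sum_b\big(\hat\ell_b(\pi)-2+J_b(\pi)\big)\le8(d+\iota)/\gamma_B .
$$

*Proof.* Monotonicity follows from that of $W_b$. We have $\gamma_1=1$ and
$$
\gamma_{b+1}^{-2}=\gamma_b^{-2}+w_b/d\le(\gamma_b^{-1}+1)^2,
$$
so $\gamma_b\ge1/b$. Also $w_b\le\sqrt{W_b/d}\le W_b$, so $W_{b+1}\le2W_b$. Hence
$$
\gamma_bw_b\le(1+\sqrt2)\sqrt d\,\big(\sqrt{W_{b+1}}-\sqrt{W_b}\big),
$$
which telescopes. By (1), $\mathbb E_bw_b\le\sum_Se_b(S)\le C$.

For $0<\theta\le\gamma_b$, we have $\theta\ell_b/2\le\gamma_b$. The inequality $x/(1+x)\le\ln(1+x)$ then gives
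$$
e^{\theta\hat\ell_b(\pi)/2}\le1+\frac{\theta\ell_b\,\mathbb I\{\pi\in S_b\}}{2p_b(S_b)}.
$$
By (1), the conditional mean of the right side is at most $\exp(\theta(2-J_b(\pi))/2)$. For fixed $\theta$ and $\pi$, the variable
$$
\exp\Big(\frac\theta2\sum_{b:\,\gamma_b\ge\theta}\big(\hat\ell_b(\pi)-2+J_b(\pi)\big)\Big)
$$
therefore has mean at most one.

Apply Markov's inequality and a union bound over $\pi$ and over $\theta=2^{-k}$, $0\le k\le\lceil\log_2B\rceil$. With probability at least $1-1/B$, all these sums are at most $(2/\theta)\ln(3\iota NB)\le4(d+\iota)/\theta$. Choose $\theta\in(\gamma_B/2,\gamma_B]$. ∎

The next lemma compares perturbed leaders with Gibbs distributions. It holds for arbitrary weights $y$, so corrections cannot invalidate it.

**Lemma A.2.** *At every point in the run,*
$$
H(q,\tilde q)\le12(d+\iota)\sqrt{3\iota d},\qquad H(\tilde q,r)^2\le1536\,\iota d .
$$

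*Proof.* Fix a group $j$. All sums over $i$ below are over $I_j$. For $\theta\in(0,1]$, let $Q^\theta\propto\exp(F_j/(\theta\tau_j))$, and define
$$
q_i^\theta=\mathbb E_gQ^\theta(S_i),\qquad v_i^\theta=\mathbb E_g\big[Q^\theta(S_i)(1-Q^\theta(S_i))\big].
$$
We first show that
$$
\sum_i\frac{(v_i^\theta)^2}{q_i^\theta}\le512\,\theta^2\ln N.\tag{6}
$$

Let $P(\pi)=\mathbb E_gQ^\theta(\pi)$ and $a_\pi=\mathbb E_g[g\,Q^\theta(\pi)]/P(\pi)$. By Jensen's inequality,
$$
e^{\|a_\pi\|^2}\le\frac{\mathbb E_g\big[e^{\langle a_\pi,g\rangle}Q^\theta(\pi)\big]}{P(\pi)}\le\frac{e^{\|a_\pi\|^2/2}}{P(\pi)}.
$$
Thus $\|a_\pi\|^2\le2\ln(1/P(\pi))$, and so $\sum_\pi P(\pi)\|a_\pi\|^2\le2\ln N$.

Gaussian integration by parts and $w_i/\tau_j>1/16$ give
$$
\frac{v_i^\theta}{16\theta}\le\frac{w_i}{\theta\tau_j}v_i^\theta=\mathbb E_g[g_iQ^\theta(S_i)]=\sum_{\pi\in S_i}P(\pi)a_{\pi,i}.
$$
By Cauchy–Schwarz, the square of the last sum is at most $q_i^\theta\sum_\pi P(\pi)a_{\pi,i}^2$. Dividing by $q_i^\theta$ and summing over $i$ proves (6).

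Since $\tilde q_i=q_i^1$ and $\tilde q_i-r_i=v_i^1$, the group contributes at most $\sum_i(v_i^1)^2/q_i^1\le512d$ to $H(\tilde q,r)^2$.

We now let the temperature vary. Put $x=Q^\theta(S_i)$. If $S_i=\Pi$, then $x$ is constant. Otherwise, differentiation gives
$$
\partial_\theta x=-\frac{x(1-x)}\theta\Big(\mathbb E_{Q^\theta}[\ln Q^\theta\mid S_i]-\mathbb E_{Q^\theta}[\ln Q^\theta\mid\Pi\setminus S_i]\Big).
$$
The first conditional mean equals $\ln x$ minus an entropy in $[0,\ln N]$. The second equals $\ln(1-x)$ minus such an entropy. Set $v=x(1-x)$. Using $v\ln(1/v)\le v\ln(1/\epsilon)+\epsilon$ with $\epsilon=\theta/B$, we get
$$
|\partial_\theta x|\le\frac v\theta\ln\frac Nv\le\frac v\theta\ln\frac{NB}\theta+\frac1B.
$$
This bound is uniform in $g$ on compact intervals of $\theta$, so we may differentiate under $\mathbb E_g$. By (6) and $|I_j|\le B$,
$$
\Big\|\partial_\theta\Big(\sqrt{q_i^\theta+1/B}\Big)_i\Big\|_2\le\frac12\sqrt{512\ln N}\,\ln\frac{NB}\theta+\frac12.
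$$
As $\theta\downarrow0$, bounded convergence gives $q_i^\theta\to q_i$. Integrating over $(0,1]$ shows that the group contributes at most $144\,d(d+\iota)^2$ to $H(q,\tilde q)^2$. Summing over at most $3\iota$ groups proves both claims. ∎

The following inequality controls the insertion of a new set.

**Lemma A.3.** *Let $x\in[0,1]$ and $X\sim\mathcal N(-a,\sigma^2)$, where $0<\sigma\le a\le1/4$. Then $\mathbb E\ln(1-x+xe^X)\le-ax^2$.*

*Proof.* The function $f(u)=\ln(1-x+xe^u)$ has $f(0)=0$, $f'(0)=x$, and
$$
f''(u)\le x(1-x)e^{|u|}\le2x(1-x)\cosh u .
$$
Hence $f(u)\le xu+2x(1-x)(\cosh u-1)$. Also,
$$
\mathbb E\cosh X=e^{\sigma^2/2}\cosh a\le e^{a^2}\le1+2a^2 .
$$
Therefore $\mathbb Ef(X)\le-ax+4a^2x(1-x)\le-ax^2$. ∎

We next pass from the stored sets to the distributions that generated them. Define
$$
\nu_{b,j}(S)=\mathbb P_b(S_b=S,\ j_b=j),\qquad \mu_{b,j}=\sum_{i<b}\nu_{i,j},
$$
$$
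f_{b,j}(S)=\big(p_b(S)-r_{b,j}(S)\big)_+\,\mathbb I\{p_b(S)\le2^{1-j}\}.
$$
Let $H_{b,j}^2$ be the contribution of group $j$ to $H(p_b,r)^2$ just before task $b$.

**Lemma A.4.** *With probability at least $1-1/B$, for all $b$ and all $j\in\mathcal G$,*
$$
2^j\sum_S\mu_{b,j}(S)f_{b,j}(S)^2=\mathcal O\big(H_{b,j}^2+d\iota^2\big).
$$

*Proof.* For $j\in\mathcal G$, write $a=2^{1-j}\in[1/B,4]$. Consider the margins $\Delta=a2^{-k}$ for $1\le k\le\lceil\log_2B\rceil$. There are at most $2\iota$ of them. For each margin, set $m=\lceil600a\iota/\Delta^2\rceil$. Since $a/\Delta^2\ge1$, we have $\iota\le m\le601a\iota/\Delta^2$.

*A fixed finite family.* Take a list of $m$ routers and a list of $m$ pairs of routers. Let $\hat p(S)$ be the fraction of the first list that lies in $S$. Let $\hat r(S)$ be the fraction of pairs with both members in $S$. The two lists define the collection
$$
\hat E=\{S:\ \hat p(S)\le2a,\ \ \hat p(S)-\hat r(S)\ge2\Delta/3\}.
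$$
There are at most $N^{3m}$ such collections, and they do not depend on the run.

For any collection $E$, let $n_{b,j}(E)=|\{i<b:\ j_i=j,\ S_i\in E\}|$. A Bernoulli variable $Y$ with mean $\nu$ satisfies $\mathbb Ee^{-Y}\le e^{-\nu/2}$. Hence $\exp(\mu_{b,j}(\hat E)/2-n_{b,j}(\hat E))$ is a nonnegative supermartingale in $b$.

Apply Ville's inequality with failure probability $N^{-3m}/(6\iota^2B)$, and take a union bound. With probability at least $1-1/B$, for all $b$, $j$, $\Delta$, and $\hat E$,
$$
\mu_{b,j}(\hat E)\le2n_{b,j}(\hat E)+6md.\tag{7}
$$

*Sparsification.* Fix a run on which (7) holds. Fix $b$, $j$, and $\Delta$, and abbreviate $p=p_b$ and $r=r_{b,j}$. Draw the first list i.i.d. from $p$. Generate each pair independently by drawing $g$ and then two independent routers from $Q_j$. Then $\hat p(S)$ and $\hat r(S)$ are binomial proportions with means $p(S)$ and $r(S)$.

By Bernstein's inequality, such a proportion with mean at most $3a$ deviates by $\Delta/6$ or more in a given direction with probability at most
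$$
\exp\Big(-\frac{m\Delta^2}{252a}\Big)\le\epsilon\triangleq e^{-2\iota}.
$$
Define
$$
E_\Delta=\{S:\ p(S)\le a,\ p(S)-r(S)\ge\Delta\},\qquad E_\Delta^+=\{S:\ p(S)\le3a,\ p(S)-r(S)\ge\Delta/3\}.
$$
If $S\in E_\Delta$, then $S\in\hat E$ with probability at least $1-3\epsilon\ge1/2$.

If $S\notin E_\Delta^+$, then $S\in\hat E$ with probability at most $2\eps\le1/B$. There are two cases:

- If $p(S)>3a$, monotonicity of the binomial distribution gives $\mathbb P(\hat p(S)\le2a)\le\epsilon$.
- Otherwise, $r'=\min\{r(S),p(S)\}$ satisfies $p(S)-\Delta/3<r'\le3a$. Except with probability $2\epsilon$, both $\hat p(S)<p(S)+\Delta/6$ and $\hat r(S)>r'-\Delta/6$ hold. These inequalities exclude $S$ from $\hat E$.

Averaging (7) over the two lists now gives
$$
\mu_{b,j}(E_\Delta)\le4n_{b,j}(E_\Delta^+)+4+12md=4n_{b,j}(E_\Delta^+)+\mathcal O(ad\iota/\Delta^2).\tag{8}
$$

*Summing over margins.* We have
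$$
f_{b,j}(S)^2\le\frac{a^2}{B^2}+4\sum_\Delta\Delta^2\,\mathbb I\{S\in E_\Delta\}.
$$
Since $1/B\le a$, we also have
$$
\begin{aligned}
\sum_\Delta\Delta^2\,\mathbb I\{S\in E_\Delta^+\}&\le12\big(p(S)-r(S)\big)_+^2\,\mathbb I\{p(S)\le3a\}\\
&\le192a\Big(\sqrt{p(S)+1/B}-\sqrt{r(S)+1/B}\Big)^2.
\end{aligned}
$$
The total mass of $\mu_{b,j}$ is at most $B$. Multiplying (8) by $4\Delta^2$ and summing over $\Delta$ therefore yields
$$
\sum_S\mu_{b,j}(S)f_{b,j}(S)^2=\mathcal O\big(a(H_{b,j}^2+d\iota^2)\big).
$$
Since $a=2^{1-j}$, this is the claim. ∎

The last lemma uses coverability to pass from past tasks to the current one.

**Lemma A.5.** *If (5) holds before every task, then $\mathbb EZ=\mathcal O(C+\iota\sqrt{CBD})$.*

*Proof.* When $j_b=j$, we have $w_b\le2^j$ and $p_b(S_b)<2^{1-j}$. Hence
$$
\mathbb EZ\le\mathbb E\sum_{b,j,S}2^j\nu_{b,j}(S)f_{b,j}(S).\tag{9}
$$
Write $\bar e(S)=\sup_{e\in\mathcal E}e(S)$, and discard sets with $\bar e(S)=0$. By (1),
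$$
\nu_{b,j}(S)\le\bar\nu_j(S)\triangleq2^{1-j}\bar e(S).
$$
Since $2^jf_{b,j}\le2$, the failure event of Lemma A.4 contributes at most $2$ to (9). Outside that event, (5) and $|\mathcal G|d\iota^2\le D$ give
$$
\sum_{b,j,S}2^j\mu_{b,j}(S)f_{b,j}(S)^2=\mathcal O(BD).\tag{10}
$$

First consider the terms of (9) with $\mu_{b,j}(S)<\bar\nu_j(S)$. For each pair $(j,S)$, their total $\nu$-mass is at most $2\bar\nu_j(S)$. Together they contribute at most $4C\sum_{j\ge-1}2^{1-j}=32C$.

Let $\sum'$ denote summation over the remaining terms. For these, $\nu_{b,j}(S)\le\mu_{b,j}(S)$, and so
$$
\frac{\nu_{b,j}(S)}{\mu_{b,j}(S)}\le2\ln\frac{\mu_{b+1,j}(S)}{\mu_{b,j}(S)}.
$$
For fixed $(j,S)$, the right side telescopes to at most $2\ln B$, because $\mu_{B+1,j}(S)\le B\bar\nu_j(S)$. Using $2^j\nu_{b,j}(S)\le2\bar e(S)$, we obtain
$$
{\sum}'\,\frac{2^j\nu_{b,j}(S)^2}{\mu_{b,j}(S)}\le4C|\mathcal G|\ln B\le12C\iota^2 .
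$$
By Cauchy–Schwarz and (10), the remaining terms of (9) sum to $\mathcal O(\iota\sqrt{CBD})$. ∎

## Appendix B: Proof of Theorem 4.2

*Proof of (a).* Choose a deterministic task on which $\Pi$ produces $\beta=\beta(\Pi)$ distinct transcripts, and use its dynamics for all $B$ tasks. Then $C=\beta$.

Assign the rewards of a $\beta$-armed bandit to these transcripts, and reward zero to all others. Any other transcript earns nothing and reveals nothing about the bandit rewards. Every learner therefore induces a $\beta$-armed bandit algorithm with no greater regret.

For every such algorithm, some reward table forces expected regret at least $\frac1{20}\min\{\sqrt{\beta B},B\}$ (Auer et al., 2002, Theorem 5.1). This proves (a). ∎

*Proof of (b).* We reveal new contexts at a low rate, as in lower bounds for smoothed learning with an unknown base measure (Block et al., 2024; Blanchard, 2025). Put
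$$
\epsilon=\sqrt{(\overline C-1)/(2B)},\qquad m=\lfloor B\epsilon\rfloor .
$$
Then $\epsilon\le1$, $1\le m\le B$, and $m=\Omega(\sqrt{\overline CB})$.

*The class.* Draw distinct observations $x_1,\dots,x_m$ uniformly from a large finite alphabet $\mathcal X$. Independently draw uniform bits $s_1,\dots,s_m$. For $1\le k\le m$ and $a\in\{0,1\}$, let $\pi_{k,a}$ play $s_i$ at $x_i$ for $i<k$, play $a$ at $x_k$, and play $0$ elsewhere. Take $N=2m$. The oracle breaks ties toward the lexicographically smallest pair $(k,a)$.

*The tasks.* With probability $\epsilon$, a task shows the first $x_k$ not yet shown and pays $1$ exactly when the action equals $s_k$. Otherwise, or once all $x_k$ have been shown, it shows a null observation and pays $0$. Every task has $\sum_Se(S)\le2$. By (2), $C\le1+2m\epsilon\le\overline C$.

Let $Y$ be the number of non-null observations shown. It is distributed as the minimum of $m$ and a $\mathrm{Binomial}(B,\epsilon)$ variable. That binomial variable is at least $\lfloor B\epsilon\rfloor=m$ with probability at least $1/2$, so $\mathbb EY\ge m/2$. The router $\pi_{m,s_m}$ has expected total reward $\mathbb EY$.

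*What the oracle reveals.* Suppose that $x_1,\dots,x_k$ have been shown. Every $\pi_{k',a}$ with $k'>k$ agrees with $\pi_{k,s_k}$ outside $\{x_{k+1},\dots,x_m\}$. Unless a query contains one of these unshown observations, the oracle therefore agrees with a truncated oracle that optimizes only over $k'\le k$. For $k=0$, the truncated oracle returns the all-zero router $\pi_{1,0}$.

The truncated oracle and the routers it returns depend only on $x_1,\dots,x_k$ and $s_1,\dots,s_{k-1}$. A learner using it has no information about $s_k$ when it acts on $x_k$. Its expected total reward is thus $\mathbb EY/2$.

In this truncated experiment, the unshown observations remain uniform given the learner's view. The probability that the learner ever submits one tends to zero as $|\mathcal X|\to\infty$. Outside that event, the true and truncated experiments coincide.

For large $\mathcal X$, the regret averaged over the construction is therefore at least $m/5$. Some fixed choice of observations and bits attains this bound. ∎
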